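\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{physics}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\C}{\mathbb{C}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Optimal fidelity over networks of erasure and pure-loss channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An erasure channel that loses its input at least half of the time has no quantum capacity, but it still carries a qudit with a fidelity that is now known exactly. What is gained when lossy channels are joined by stations that can process quantum information? We answer this for every finite directed network of erasure channels and pure-loss channels with a finite photon cutoff. Links may be used any number of times and local operations are unrestricted, but the stations have no prior entanglement and communicate only through the links. The optimal entanglement fidelity for a $d$-dimensional message is $\Gamma+\frac{1-\Gamma}{d}$. Here $\Gamma$ is the largest weight of a route from sender to receiver, through stations that can reach the receiver, and a route may follow a link in either direction. A link of transmission $\gamma>0$ contributes a factor $\gamma$ if it is followed forwards and $\gamma\le\frac12$, and a factor $1$ otherwise. Thus one-way repeaters cannot improve on the optimal fidelity of direct transmission when every segment loses at least half. In contrast, an acyclic network of four stations can have positive capacity although each of its directed paths has none. The upper bound holds for arbitrary fractionally extendible links. It combines the no-cloning constraints of a nested family of cuts into one spectral inequality.
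\end{abstract}

\maketitle

\section{Introduction}
One-way quantum repeaters fight loss by correcting errors at intermediate stations \cite{Muralidharan2014}. They require each segment to transmit more than half of the signal, since otherwise the segment is antidegradable and has zero quantum capacity. The basic example is the $d$-dimensional erasure channel \cite{Bennett1997},
\begin{align}
\Ecal_\gamma(\rho)=\gamma\rho+(1-\gamma)\tr(\rho)\ket{\perp}\bra{\perp},
\end{align}
where $\gamma$ is the transmission probability and the flag $\ket{\perp}$ is orthogonal to all inputs.

For a single link, the regime $0<\gamma\le\frac12$ is now well understood. Ahmed and Smith \cite{Ahmed2026}, and independently Alhejji \emph{et al.} \cite{Alhejji2026}, proved the conjecture of Hastings \cite{Hastings2014} that no number of uses of $\Ecal_\gamma$ simulates a better erasure channel. Castro-Landolt, Ahmed and Smith \cite{Castro2026} then showed that, for $d\ge2$ and $0<\gamma\le\frac12$,
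\begin{align}\label{eq:single}
\sup_{n,\Vcal,\Dcal}F_e(\Dcal\circ\Ecal_\gamma^{\otimes n}\circ\Vcal)=\gamma+\frac{1-\gamma}{d}.
\end{align}
The supremum runs over all block lengths and all encoders and decoders for a $d$-dimensional message. The entanglement fidelity of a channel $\Pcal:A\to D$ is
\begin{align}
F_e(\Pcal):=\tr[\Phi_{RD}(I_R\otimes\Pcal)(\Phi_{RA})],
\end{align}
with $\Phi$ the maximally entangled state. A related bound for amplitude damping is due to Gamal \emph{et al.} \cite{Gamal2026}.

Equation~\eqref{eq:single} makes it meaningful to ask what repeaters can achieve when they are spaced too widely for reliable communication. A station knows which systems it has lost. It can re-encode the survivors, create fresh entanglement, and combine signals that arrive by different paths. How faithfully can a network of such stations deliver a qudit, if every link may be used as often as we like?

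We consider a finite directed graph $G$ with a sender $a$ and a receiver $b$. Its vertices are stations and its edges are links. We call it a \emph{loss network} if each link $e$ is a \emph{loss channel} of transmission $\gamma_e\in(0,1]$, meaning one of the following:
\begin{enumerate}[label=(\roman*)]
\item an erasure channel of any finite input dimension at least $2$;
\item a bosonic pure-loss channel, restricted to inputs with at most $N$ photons for some $N\ge1$.
\end{enumerate}
The case $N=1$ is the qubit amplitude damping channel. Stations have perfect memories and may apply any local operation. They share no prior entanglement and communicate only through the links. A station with no directed path to $b$ cannot affect the output, so we delete all such stations and assume that $a$ is not among them. We write
\begin{align}
F^\star(G,d):=\sup_{\Pcal}F_e(\Pcal),
\end{align}
where $\Pcal$ ranges over the $d$-dimensional channels from $a$ to $b$ that are realized by finite protocols.

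A \emph{route} is a path in $G$ that may follow each link forwards or backwards. Give each link the weight
\begin{align}\label{eq:weights}
g_e:=\begin{cases}\gamma_e&\text{if }\gamma_e\le\frac12,\\ 1&\text{if }\gamma_e>\frac12,\end{cases}
\end{align}
and define
\begin{align}\label{eq:Gamma}
\Gamma:=\max_{\substack{\text{routes }P\\ \text{from }a\text{ to }b}}\ \prod_{\substack{e\text{ followed}\\ \text{forwards by }P}}g_e.
\end{align}

\begin{theorem}[Main result]\label{thm:main}
Let $G$ be a loss network in which every station has a directed path to the receiver. Then, for all $d\ge2$,
\begin{align}\label{eq:main}
F^\star(G,d)=\Gamma+\frac{1-\Gamma}{d}.
\end{align}
\end{theorem}

Cycles and parallel links are allowed, and $\Gamma$ can be found by a shortest-path computation. The theorem says that losses of one half or more multiply along a route, whatever the stations do, and that coding across several routes gains nothing over the best one. It also says that a link followed backwards costs nothing, however lossy it is. We obtain the same formula with noiseless classical side links, provided that every station can be reached from the sender through loss links.

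Earlier results on repeaters and networks concern other settings. Gaussian stations cannot act as repeaters \cite{Namiki2014,AhmedGaussian2026}; those results allow any spacing but restrict the operations, whereas we allow all operations. For broad classes of channels, Masajada, Philip and Streltsov \cite{Masajada2026} bound from below the number of parallel uses needed to keep entanglement alive along a chain, whereas here that number is unlimited. Pirandola \cite{Pirandola2019} found the capacities of erasure and pure-loss networks with free two-way classical communication, which removes the threshold at one half. Leung, Oppenheim and Winter \cite{Leung2010} showed that teleportation can reverse links inside a noiseless network with forward classical communication. Our protocol builds on their rule.

The main work lies in the upper bound. Applying the single-link bound to one cut of the network gives an estimate that does not decrease with distance. Applying it to successive cuts is not straightforward, because one link may cross many of them. We instead run the protocol in many different ways on one Hilbert space, using fractional extensions of the links and replicas of the stations. Each cut forces certain pairs of runs to have small overlap, and a weighted average over the cuts gives Eq.~\eqref{eq:main} as an upper bound. For achievability, we simulate an erasure channel of transmission close to $\Gamma$ and apply Eq.~\eqref{eq:single}.

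\section{Preliminaries}
\subsection{Networks and routes}
A \emph{network} is a finite directed multigraph without loops, with distinct stations $a$ and $b$, in which each link $e$ carries a finite-dimensional channel $\Ncal_e$. We write $e:u\to v$ and call $u$ the tail and $v$ the head. Throughout, every station has a directed path to $b$.

A \emph{protocol} is a fixed finite sequence of steps. In each step, either one station applies a channel to the finite-dimensional systems that it holds, or one link is used once. Initially the sender holds the input and the other stations hold nothing. Measurements and adaptive choices are included, since a station can keep classical registers and can feed a blank input into a link that it prefers not to use. Shared randomness would not change $F^\star$, because $F_e$ is linear.

For any link weights $g_e\in[0,1]$, the weight of a route is the product in Eq.~\eqref{eq:Gamma}. Let $w(v)$ be the largest weight of a route from $a$ to $v$, so that $w(a)=1$ and $w(b)=\Gamma$. Allowing routes to revisit stations would not increase $w$, because all weights are at most $1$. Extending a route by one link, forwards or backwards, therefore gives
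\begin{align}\label{eq:potential}
g_e\,w(u)\le w(v)\le w(u)\qquad\text{for all }e:u\to v.
\end{align}
Following a directed path from $v$ to $b$ then shows that $w(v)\ge\Gamma$ for every station $v$.

\subsection{Fractional extendibility}
We use the channel form of a notion due to Ahmed and Smith \cite{AhmedGaussian2026,Ahmed2026}. Write $[n]:=\{1,\dots,n\}$.

\begin{definition}[Fractional extendibility]\label{def:ext}
Let $p\ge q\ge1$ be integers. A channel $\Ncal:A\to B$ is $(p,q)$-extendible if there is a channel $\Mcal:A\to B_1\cdots B_{p+q}$ with the following property. For every $q$-element set $S\subseteq[p+q]$, some channel $\Rcal_S:\bigotimes_{i\in S}B_i\to B$ satisfies
\begin{align}\label{eq:ext}
\Ncal=\Rcal_S\circ\mathrm{tr}_{S^c}\circ\Mcal,
\end{align}
where $\mathrm{tr}_{S^c}$ discards the shares $B_i$ with $i\notin S$.
\end{definition}

Every antidegradable channel is $(1,1)$-extendible, with the output and the environment as its two shares. For loss channels we need the following fact from \cite{AhmedGaussian2026,Ahmed2026}, whose short proof is recalled in Appendix~\ref{app:ext}.

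\begin{lemma}\label{lem:lossext}
A loss channel of transmission $\gamma$ is $(p,q)$-extendible whenever $p\ge q\ge1$ and $\gamma\le\frac{q}{p+q}$.
\end{lemma}

Two further standard facts will be used. First, for $d$-dimensional systems $R$, $D$ and $D'$, we have \cite[Lemma~10]{Castro2026}
\begin{align}\label{eq:overlap}
\norm{(\Phi_{RD}\otimes I_{D'})(\Phi_{RD'}\otimes I_D)}_\infty=\frac1d.
\end{align}

Second, the Kneser graph $KG_{p+q,q}$ joins two $q$-element subsets of $[p+q]$ when they are disjoint. Its eigenvalues are $(-1)^j\binom{p-j}{q-j}$ for $0\le j\le q$, where $j=0$ belongs to the constant vector and $j\ge1$ to its orthogonal complement \cite[proof of Theorem~13]{Lovasz1979}. Let $K$ be the adjacency matrix divided by the degree $\binom pq$. Then $K$ is symmetric and stochastic. On the orthogonal complement of the constant vector, each of its eigenvalues satisfies, for some $j\ge1$,
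\begin{align}\label{eq:kneser}
\abs{\lambda}=\prod_{i=0}^{j-1}\frac{q-i}{p-i}\le\frac qp\le1.
\end{align}

\section{Main results}
\subsection{Upper bound on the fidelity of a network}
The bound does not require the links to be loss channels.

\begin{theorem}\label{thm:bound}
Let $G$ be a network, and let $E_0$ be a set of links such that $\Ncal_e$ is $(p_e,q_e)$-extendible for each $e\in E_0$. The other links may be arbitrary channels. Define $\Gamma$ by Eq.~\eqref{eq:Gamma} with $g_e=\frac{q_e}{p_e+q_e}$ for $e\in E_0$ and $g_e=1$ otherwise. Then, for all $d\ge2$,
\begin{align}
F^\star(G,d)\le\Gamma+\frac{1-\Gamma}{d}.
\end{align}
\end{theorem}

For one link this is the bound of \cite{Castro2026}, and we keep from that work the idea of comparing the vectors obtained by projecting onto successful decoding. Our cuts are the level sets of $w$, as in the classical duality between shortest paths and packings of cuts \cite{Schrijver2003}. Replicating stations is in the spirit of quantum inflation \cite{Wolfe2021}. Spectral bounds built from tensor products of small matrices are familiar from extremal set theory \cite{Friedgut2008}, and a related weighting of decoder placements gives strong converses in \cite{Kondra2026}. The new ingredient is the next lemma, which lets all the cuts be used at once.

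Let $E_1$ be a finite index set, with integers $p_e\ge q_e\ge1$ and numbers $0\le\alpha_e\le\beta_e\le1$ for each $e\in E_1$. Let $\Omega_e$ be the set of $q_e$-element subsets of $[p_e+q_e]$. On $\C^{\Omega_e}$, let $K_e$ be the normalized Kneser matrix, and let $J_e$ be the projector onto the constant vector, all of whose entries equal $1/\abs{\Omega_e}$. For $x\in[0,1]$ define
\begin{align}\label{eq:Tex}
T_{e,x}:=\begin{cases}I&\text{if }x\le\alpha_e,\\ K_e&\text{if }\alpha_e<x\le\beta_e,\\ J_e&\text{if }\beta_e<x.\end{cases}
\end{align}
Finally, put $T_x:=\bigotimes_eT_{e,x}$ and $J:=\bigotimes_eJ_e$. These are symmetric stochastic matrices indexed by $\Omega:=\prod_e\Omega_e$.

\begin{lemma}\label{lem:spectral}
If $\alpha_e\ge\frac{q_e}{p_e+q_e}\beta_e$ for every $e\in E_1$, then
\begin{align}
\int_0^1T_x\,dx\succeq J.
\end{align}
\end{lemma}
\begin{proof}
For each $e$, choose an orthonormal eigenbasis of $K_e$ that contains the constant unit vector. It also diagonalizes $J_e$. The product basis therefore diagonalizes $J$ and every $T_x$, and it suffices to compare eigenvalues.

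Fix a product basis vector, and let $\tau(x)$ be its eigenvalue under $T_x$. Let $H$ be the set of indices at which its factor is not the constant vector. If $H$ is empty, both sides have eigenvalue $1$.

Otherwise $J$ has eigenvalue $0$. Each $e\in H$ contributes to $\tau(x)$ a factor $1$, $\lambda_e$ or $0$ in the three cases of Eq.~\eqref{eq:Tex}, where $\abs{\lambda_e}\le q_e/p_e\le1$ by Eq.~\eqref{eq:kneser}. The other indices contribute $1$. Choose $h\in H$ with the smallest value of $\alpha_h$. Then $\tau(x)=1$ for $x\le\alpha_h$, while $\abs{\tau(x)}\le q_h/p_h$ for $\alpha_h<x\le\beta_h$, and $\tau(x)=0$ for $x>\beta_h$. Hence
\begin{align}
\int_0^1\tau(x)\,dx&\ge\alpha_h-\frac{q_h}{p_h}(\beta_h-\alpha_h)\nonumber\\
&=\frac{p_h+q_h}{p_h}\left(\alpha_h-\frac{q_h}{p_h+q_h}\beta_h\right)\ge0,
\end{align}
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
All weights are positive, so $\Gamma>0$, and we may assume $\Gamma<1$. Fix a protocol and let $F$ be its entanglement fidelity.

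\emph{Step 1: cuts.} For $x\in(\Gamma,1]$, let
\begin{align}
C_x:=\{v:w(v)\ge x\}.
\end{align}
This set contains $a$ but not $b$. By Eq.~\eqref{eq:potential}, no link enters $C_x$ from outside. A link $e:u\to v$ leaves $C_x$ exactly when $w(v)<x\le w(u)$. In that case Eq.~\eqref{eq:potential} forces $g_e<1$, so $e\in E_0$.

\emph{Step 2: patterns.} Fix an integer $L\ge1/\Gamma$, and note that $L\ge2$. For each station $v\ne a$, introduce a dummy link $a\to v$ with parameters $(p,q)=(L-1,1)$ and weight $1/L$. Dummy links carry nothing and serve only as indices. Since $1/L\le\Gamma\le w(v)\le1$, they satisfy Eq.~\eqref{eq:potential} with the same function $w$.

Let $E_1$ consist of $E_0$ and the dummy links. For $e:u\to v$ in $E_1$, set $\alpha_e:=w(v)$ and $\beta_e:=w(u)$. By Eq.~\eqref{eq:potential}, Lemma~\ref{lem:spectral} applies.

We call an element $S\in\Omega$ a \emph{pattern}. It assigns a set of shares $S_e$ to each $e\in E_0$. Through the dummy links, it also assigns a label $\ell_v(S)\in[L]$ to each station $v\ne a$. For $x\le\Gamma$ we have $T_x=I$. For $x>\Gamma$, the entry $T_x(S,S')$ can be nonzero only if both of the following hold:
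\begin{enumerate}[label=(\Alph*)]
\item $S_e=S'_e$ for every $e\in E_0$ with head in $C_x$, and $\ell_v(S)=\ell_v(S')$ for every $v\in C_x\setminus\{a\}$;
\item $S_e\cap S'_e=\emptyset$ for every $e\in E_0$ that leaves $C_x$, and $\ell_v(S)\ne\ell_v(S')$ for every $v\notin C_x$.
\end{enumerate}

\emph{Step 3: one circuit for each pattern.} Given $S$, implement every use of a link $e\in E_0$ through Eq.~\eqref{eq:ext}. The tail applies $\Mcal_e$ and places the $p_e+q_e$ shares in separate registers, which we call \emph{mailboxes}. The head then applies $\Rcal_{S_e}$ to the mailboxes indexed by $S_e$. For a use of a link $e\notin E_0$, the tail applies $\Ncal_e$ and places the output in a single mailbox, from which the head collects it. Each use has its own mailboxes.

Now dilate every operation to a unitary gate. Give each station $v$ a private register $Q_v$ that contains its working systems and all the ancillas it needs. Discarded systems are left untouched. Each gate is performed by one station $v$ and is of one of three kinds:
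\begin{enumerate}[label=(\roman*)]
\item a local gate, which acts on $Q_v$;
\item a sending gate, which acts on $Q_v$ and the mailboxes of one use of an outgoing link;
\item a receiving gate, which acts on $Q_v$ and the selected mailboxes of one use of an incoming link $e$, and writes its output to a fixed part of $Q_v$.
\end{enumerate}
Only the receiving gates of links $e\in E_0$ depend on the pattern, and they depend only on $S_e$. The output of the protocol is a fixed subsystem $D$ of $Q_b$.

For each $v\ne a$, take $L$ replicas of $Q_v$ and of the mailboxes of the links with tail $v$. Keep a single copy for $a$. Let $\ket\psi$ be the state in which the input in $Q_a$ is maximally entangled with a reference $R$ and all other systems are in $\ket0$. Let $U_S$ be the circuit above, run on replica $\ell_v(S)$ of each station $v\ne a$. In particular, a receiving gate reads the mailboxes of the selected replica of the tail. Let $\Pi_S$ be the projector onto the maximally entangled state of $R$ and the copy of $D$ in replica $\ell_b(S)$, and define the projector
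\begin{align}
M_S:=U_S^\dagger\,\Pi_S\,U_S.
\end{align}
By Eq.~\eqref{eq:ext}, every $U_S$ implements the original protocol. The vectors $\ket{f_S}:=M_S\ket\psi$ therefore satisfy
\begin{align}\label{eq:diag}
\braket{\psi}{f_S}=\braket{f_S}{f_S}=F\qquad\text{for all }S\in\Omega.
\end{align}

\emph{Step 4: overlaps.} Let $x>\Gamma$ and suppose that $T_x(S,S')\ne0$. Call a gate \emph{inner} if its station lies in $C_x$, and \emph{outer} otherwise. Since no link enters $C_x$, an inner gate and an outer gate of $U_S$ share a register only if they are, respectively, the sending and the receiving gate of one use of a link that leaves $C_x$. In that case the inner gate comes first. We may therefore move all inner gates ahead of all outer gates, keeping the order within each group. The same holds for $U_{S'}$. By (A), the two circuits have identical inner gates, so
\begin{align}
U_S=YZ,\qquad U_{S'}=Y'Z,
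\end{align}
where $Z$ is the product of the inner gates and $Y$, $Y'$ are the products of the outer gates.

The outer gates act on replicas of stations outside $C_x$, including their outgoing mailboxes, and on the selected mailboxes of links that leave $C_x$. All links that leave $C_x$ belong to $E_0$. By (B), the unitaries $Y$ and $Y'$ thus act on disjoint registers. Neither acts on $R$, and they use different replicas of $b$. Hence $Y$ commutes with $Y'$ and $\Pi_{S'}$, and $Y'$ commutes with $\Pi_S$. It follows that
\begin{align}
M_SM_{S'}=(YY'Z)^\dagger\,\Pi_S\Pi_{S'}\,(YY'Z).
\end{align}
By Eq.~\eqref{eq:overlap}, this operator has norm $1/d$. Together with Eq.~\eqref{eq:diag}, this gives
\begin{align}\label{eq:offdiag}
\abs{\braket{f_S}{f_{S'}}}=\abs{\bra{f_S}M_SM_{S'}\ket{f_{S'}}}\le\frac Fd.
\end{align}

\emph{Step 5: averaging over the cuts.} For a real symmetric matrix $T$ indexed by $\Omega$, put
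\begin{align}
\varphi(T):=\frac1{\abs\Omega}\sum_{S,S'\in\Omega}T(S,S')\braket{f_S}{f_{S'}}.
\end{align}
A Gram matrix is positive semidefinite, so $\varphi(T)$ is real, and it is nonnegative when $T\succeq0$. For $x\le\Gamma$, Eq.~\eqref{eq:diag} gives $\varphi(T_x)=\varphi(I)=F$. For $x>\Gamma$, the matrix $T_x$ is stochastic, so Eq.~\eqref{eq:offdiag} gives $\varphi(T_x)\le F/d$. Finally, let $\ket{\bar f}$ be the average of the vectors $\ket{f_S}$. Then
\begin{align}
\varphi(J)=\braket{\bar f}{\bar f}\ge\abs{\braket{\psi}{\bar f}}^2=F^2.
\end{align}
Lemma~\ref{lem:spectral} now yields
\begin{align}
F^2\le\int_0^1\varphi(T_x)\,dx\le\Gamma F+(1-\Gamma)\frac Fd,
\end{align}
which proves the theorem.
\end{proof}

For example, suppose that every route from $a$ to $b$ follows at least $k$ antidegradable links forwards. Then the fidelity is at most $\frac1d+2^{-k}\left(1-\frac1d\right)$, whatever those channels are. For loss networks we obtain one half of Theorem~\ref{thm:main}.

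\begin{corollary}\label{cor:bound}
For every loss network and every $d\ge2$, we have $F^\star(G,d)\le\Gamma+\frac{1-\Gamma}{d}$, with the weights of Eq.~\eqref{eq:weights}.
\end{corollary}
\begin{proof}
Let $E_0$ be the set of links with $\gamma_e\le\frac12$. For each of them, choose a rational number $\frac{q_e}{p_e+q_e}\in\left[\gamma_e,\frac12\right]$. By Lemma~\ref{lem:lossext}, Theorem~\ref{thm:bound} applies with these weights. Now let the rational numbers tend to $\gamma_e$. The claim follows because $\Gamma$ is a maximum of finitely many products, and so is continuous in the weights.
\end{proof}

\subsection{Protocol achieving the upper bound}
Fix $d\ge2$. For stations $u$ and $v$, let $s(u,v)$ be the supremum of all $\eta\in[0,1]$ for which some finite protocol, with input at $u$ and output at $v$, realizes exactly the $d$-dimensional channel $\Ecal_\eta$. Every $\eta$ with $0\le\eta<s(u,v)$ is then realized, since $v$ can erase on purpose. Running such a protocol $n$ times on fresh systems realizes $\Ecal_\eta^{\otimes n}$. Clearly $s(v,v)=1$.

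\begin{proposition}\label{prop:link}
If $e:u\to v$ is a loss link, then $s(u,v)\ge g_e$, with $g_e$ as in Eq.~\eqref{eq:weights}.
\end{proposition}

The proof uses standard codes and is given in Appendix~\ref{app:link}.

If $s(u,v)>0$, then $u$ can send $v$ a classical message of any fixed length by repeating each symbol many times. The message either arrives intact or is reported missing. The probability of the second event can be made arbitrarily small, and it does not depend on the message. By forwarding, the same is possible along every directed path of loss links or noiseless classical links.

The next proposition gives the cost of a forward step and of a backward step. Part (ii) adds a choice among many entangled pairs to the reversal rule of \cite{Leung2010}. As in port-based teleportation \cite{Ishizaka2008}, all candidates are treated alike and a classical message later identifies the right one.

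\begin{proposition}\label{prop:steps}
Let $u$, $v$ and $z$ be stations.
\begin{enumerate}[label=(\roman*)]
\item We have $s(u,z)\ge s(u,v)\,s(v,z)$.
\item Suppose that $s(u,v)>0$ and that a directed path of loss links or noiseless classical links leads from $v$ to $z$. Then $s(v,z)\ge s(u,z)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We may assume that both factors are positive. Take $0<\mu<s(u,v)$ and $0<\eta<s(v,z)$. Station $u$ sends the input to $v$ through $\Ecal_\mu$. Station $v$ passes it to $z$ through $\Ecal_\eta$, substituting a fixed state if it was erased. It also sends a classical bit that says which case occurred, and this bit goes missing with an arbitrarily small probability $\delta$. Station $z$ outputs the flag unless the qudit and the bit both arrive and the bit reports success. The result is an erasure channel of transmission $(1-\delta)\mu\eta$.

(ii) We may assume that $s(u,z)>0$. Take $0<\mu<s(u,v)$ and $0<\eta<s(u,z)$. Station $u$ prepares $n$ maximally entangled pairs. It sends the first halves to $v$ through $\Ecal_\mu^{\otimes n}$ and the second halves to $z$ through $\Ecal_\eta^{\otimes n}$.

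With probability $1-(1-\mu)^n$, at least one first half reaches $v$. Let $k$ be the smallest index of such a pair. Station $v$ performs the teleportation measurement \cite{Bennett1993} on its input and the first half of pair $k$. It sends $k$ and the outcome to $z$, or reports failure if nothing arrived. This message goes missing with an arbitrarily small probability $\delta$. If $z$ receives an index $k$ and holds the second half of pair $k$, it applies the teleportation correction and recovers the input exactly. Otherwise it outputs the flag.

The index $k$ depends only on the erasures of the first halves, which are independent of those of the second halves. The second half of pair $k$ therefore arrives with conditional probability $\eta$. None of these events depends on the input. The protocol thus realizes an erasure channel of transmission
\begin{align}
(1-\delta)\left[1-(1-\mu)^n\right]\eta.
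\end{align}
Letting $\delta\to0$, $n\to\infty$ and $\eta\to s(u,z)$ proves the claim.
\end{proof}

\begin{theorem}[Achievability]\label{thm:achievability}
For every loss network and every $d\ge2$, we have $s(a,b)\ge\Gamma$ and $F^\star(G,d)\ge\Gamma+\frac{1-\Gamma}{d}$.
\end{theorem}
\begin{proof}
Every station has a directed path to $b$. For each link $e:u\to v$, Propositions~\ref{prop:link} and~\ref{prop:steps} therefore give
\begin{align}\label{eq:recursion}
s(u,b)\ge g_e\,s(v,b),\qquad s(v,b)\ge s(u,b).
\end{align}
Take a route of weight $\Gamma$. Apply the first inequality at each of its forward steps and the second at each of its backward steps. Since $s(b,b)=1$, we obtain $s(a,b)\ge\Gamma$.

By Eq.~\eqref{eq:weights}, either $\Gamma=1$ or $0<\Gamma\le\frac12$. In the first case the network realizes $\Ecal_\eta$ for every $\eta<1$, and replacing the flag by a fixed state gives fidelity at least $\eta$. In the second case it realizes $\Ecal_\eta^{\otimes n}$ for all $n$ and all $0<\eta<\Gamma$. Equation~\eqref{eq:single} then gives $F^\star(G,d)\ge\eta+\frac{1-\eta}{d}$. In both cases we let $\eta\to\Gamma$.
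\end{proof}

Corollary~\ref{cor:bound} and Theorem~\ref{thm:achievability} prove Theorem~\ref{thm:main}.

The protocol explains why the two directions differ. In a forward step, the message is committed to a link before anyone knows which uses will succeed. In a backward step, the link carries only halves of entangled pairs, which can be made in any number, and the station that holds the message sees which ones arrived. The tail of the link never has to learn this.

\subsection{Repeaters, capacity and classical side links}
A chain has only one route, which gives the following.

\begin{corollary}\label{cor:chain}
Consider a one-way chain of loss channels with transmissions $\gamma_1,\dots,\gamma_m\in\left(0,\frac12\right]$. With arbitrary repeaters and unlimited uses of each segment, the optimal entanglement fidelity is
\begin{align}
\frac1d+\left(1-\frac1d\right)\prod_{i=1}^m\gamma_i.
\end{align}
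This equals the optimum for one loss channel of transmission $\gamma_1\cdots\gamma_m$ with no repeaters.
\end{corollary}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,station/.style={circle,draw,minimum size=6.5mm,inner sep=0pt}]
\node[station] (a) at (0,0) {$a$};
\node[station] (v) at (2.3,1.1) {$v$};
\node[station] (u) at (2.3,-1.1) {$u$};
\node[station] (b) at (4.6,0) {$b$};
\draw[->,very thick] (a) -- node[above left] {$\gamma$} (v);
\draw[->,very thick] (u) -- node[below right] {$\gamma$} (b);
\draw[->,very thick] (u) -- node[right] {$\epsilon$} (v);
\draw[->] (a) -- node[below left] {$\epsilon$} (u);
\draw[->] (v) -- node[above right] {$\epsilon$} (b);
\end{tikzpicture}
\caption{A bridge network, with links labelled by their transmissions. The best route $a,v,u,b$ is drawn in bold and follows the middle link backwards. The link $v\to b$ is needed only for classical messages.}
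\label{fig:bridge}
\end{figure}

Backward steps already matter in the acyclic network of Fig.~\ref{fig:bridge}. Let $0<\epsilon\le\frac12$. For $\gamma=\frac12$, the best directed path has weight $\epsilon/2$, whereas $\Gamma=\frac14$ however small $\epsilon$ is. For $\gamma>\frac12$, every directed path contains a link of zero capacity, and yet $\Gamma=1$. By the next corollary the network then has positive quantum capacity. That is, it transmits a positive number of qubits per link use with fidelity tending to $1$.

\begin{corollary}\label{cor:capacity}
Let $G$ be a loss network.
\begin{enumerate}[label=(\roman*)]
\item Its quantum capacity is positive if and only if $\Gamma=1$, that is, if and only if some route from $a$ to $b$ has $\gamma_e>\frac12$ on every link that it follows forwards.
\item For $d\ge2$, the $d$-dimensional channel $\Ecal_\eta$ is a limit of channels from $a$ to $b$ realized by finite protocols if and only if $\eta\le\Gamma$.
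\end{enumerate}
\end{corollary}
\begin{proof}
(i) If $\Gamma=1$, a finite protocol realizes the qubit channel $\Ecal_{3/4}$, whose quantum capacity is $\frac12$ \cite{Bennett1997}. Otherwise $\Gamma\le\frac12$, and $F^\star(G,d)\le\frac34$ for all $d\ge2$.

(ii) Theorem~\ref{thm:achievability} covers $\eta\le\Gamma$. Suppose that $\eta>\Gamma$. Theorem~\ref{thm:main}, applied to the single link $\Ecal_\eta$, provides a code with finitely many uses and fidelity above $\Gamma+\frac{1-\Gamma}{d}$. By continuity, this code also exceeds that value on every channel sufficiently close to $\Ecal_\eta$. By Corollary~\ref{cor:bound}, the network realizes no such channel.
\end{proof}

Part (ii) extends the erasure-simulation theorem of \cite{Ahmed2026,Alhejji2026} from one link to all loss networks.

We finally allow \emph{classical links}, each use of which measures a qubit in the computational basis and delivers the outcome without error. We give them the weight $g_e=0$. A route of positive weight can therefore follow a classical link only backwards.

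\begin{corollary}\label{cor:classical}
Let $G$ be a network of loss links and classical links. Suppose that every station has a directed path to $b$, and that every station can be reached from $a$ by a directed path of loss links. Then Eq.~\eqref{eq:main} holds for all $d\ge2$.
\end{corollary}
\begin{proof}
A classical link is $(p,1)$-extendible for every $p$, because its outcome can be copied. For the upper bound, include the classical links in $E_0$ in the proof of Corollary~\ref{cor:bound}, and let $p\to\infty$.

For achievability, it suffices to prove Eq.~\eqref{eq:recursion} for a classical link $u\to v$. The first inequality is trivial. By Proposition~\ref{prop:steps}(ii), the second follows once we know that $s(u,v)>0$. The hypothesis and Propositions~\ref{prop:link} and~\ref{prop:steps}(i) give $s(a,u)>0$ and $s(a,v)>0$. Proposition~\ref{prop:steps}(ii), applied to the stations $a$, $u$ and $v$ in this order, then gives $s(u,v)\ge s(a,v)>0$.
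\end{proof}

In particular, free forward classical communication leaves Corollary~\ref{cor:chain} unchanged. A single classical link from a later station of the chain to an earlier one removes exactly the factors $\gamma_i$ of the segments between them.

The reachability hypothesis cannot simply be dropped. If the three $\epsilon$-links of Fig.~\ref{fig:bridge} are made classical, then $\Gamma$ is still positive. However, only classical links then join $\{a,v\}$ to $\{u,b\}$, so the output is separable from the reference and the fidelity is at most $\frac1d$.

\section{Discussion}
With unlimited link uses, one number $\Gamma$ determines the optimal entanglement fidelity of a loss network in every dimension. It also determines which erasure channels the network can simulate and whether its quantum capacity is positive. The upper and lower bounds meet because they rest on the two sides of one shortest-path problem: the protocol follows a best route, and the converse averages over the level sets of the best route weights.

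Theorem~\ref{thm:bound} applies to noisy links as well, although we have shown it to be tight only for the networks of Theorem~\ref{thm:main} and Corollary~\ref{cor:classical}. We have not optimized the number of link uses, which in our protocol is multiplied at each backward step, and we have not determined the value of the capacity when it is positive. The optimal fidelity also remains open for networks with classical links in which some stations cannot be reached from the sender through loss links.

\appendix
\section{Extendibility of loss channels}\label{app:ext}
We prove Lemma~\ref{lem:lossext}, following \cite{AhmedGaussian2026,Ahmed2026}. Additional loss can be absorbed into the maps $\Rcal_S$, so we may take $\gamma=\frac{q}{p+q}$.

For an erasure channel, let $\Mcal$ place the input in a uniformly random share and a flag in each of the others. The map $\Rcal_S$ checks which of its shares are flags. It outputs the input if it finds it, and a flag otherwise. The input is found with probability $\frac{q}{p+q}$.

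For a pure-loss channel, let $\Mcal$ split the input mode evenly among $p+q$ modes with annihilation operators $c_1,\dots,c_{p+q}$, using an interferometer whose other ports are in the vacuum. The map $\Rcal_S$ keeps the mode $q^{-1/2}\sum_{i\in S}c_i$. This mode contains the input with amplitude $\sqrt{q/(p+q)}$, and the remainder comes from vacuum ports. The result is pure loss of transmission $\frac{q}{p+q}$. The total photon number never exceeds the input cutoff $N$, so each share may be truncated at $N$ photons, with $\Rcal_S$ defined arbitrarily on larger total photon numbers.

\section{Erasure channels from a single link}\label{app:link}
We prove Proposition~\ref{prop:link}. Let the link have transmission $\gamma$. We first show that it realizes $\Ecal_\eta$ in any dimension $r\ge2$, for every $\eta<\gamma$.

For a pure-loss link, take $r$ uses and encode $\ket j$ as one photon in the $j$-th use and vacuum in the others. With the vacuum as the flag, this gives $\Ecal_\gamma$ exactly.

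For an erasure link, use two of its levels and take $r$ blocks of $m$ uses. Encode $\ket j$ as the uniform superposition of one excitation over block $j$, with $\ket0$ everywhere else. Let $k_j$ be the number of surviving systems in block $j$, and put $k:=\min_jk_j$. The receiver discards survivors until exactly $k$ remain in each block. Across the division into kept systems and all others, the $j$-th codeword is
\begin{align}
\sqrt{\frac km}\,\ket{W_j}\ket{0\cdots0}+\sqrt{1-\frac km}\,\ket{0\cdots0}\ket{W'_j}.
\end{align}
Here $\ket{W_j}$ and $\ket{W'_j}$ are the uniform single-excitation states on the two parts of block $j$, and a term with zero coefficient is omitted. Each of these two families is orthonormal and orthogonal to $\ket{0\cdots0}$. Tracing out the second factor therefore gives $\Ecal_{k/m}$, with $\ket{0\cdots0}$ as the flag. Averaging over the erasures gives an erasure channel of transmission $\mathbb E[k]/m$. By the law of large numbers, this tends to $\gamma$ as $m\to\infty$.

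Taking $r=d$ settles the case $\gamma\le\frac12$. For $\gamma>\frac12$, choose an odd $r\ge d$ and realize $\Ecal_\eta$ in dimension $r$ with $\eta>\frac12$. Apply the three-share code of Cleve, Gottesman and Lo \cite{Cleve1999},
\begin{align}
\ket j\mapsto\ket{\bar\jmath}:=\frac1{\sqrt r}\sum_{y=0}^{r-1}\ket{y,\,y+j,\,y+2j},
\end{align}
with arithmetic modulo $r$. Since $r$ is odd, any two of the three coordinates determine $(y,j)$. The reduction of $\ket{\bar\imath}\bra{\bar\jmath}$ to any one share is thus $\delta_{ij}I/r$, so the code corrects one erasure. Declaring an erasure whenever two or more shares are lost realizes an erasure channel of transmission $3\eta^2-2\eta^3$. This exceeds $\eta$ by $\eta(1-\eta)(2\eta-1)$, so repeated concatenation drives the transmission to $1$. Restricting to a $d$-dimensional subspace gives $s(u,v)=1=g_e$.

\end{document}
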